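\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
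\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\hspace{0.25em}}

\title{Length Generalization of Deep Softmax Transformers\\
from a Fixed Training Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers are fitted on short sequences and then run on long ones. For real-valued softmax attention, the best worst-case guarantee we know covers two layers and needs ever longer training sequences as the tolerated error shrinks. We show that this growth is unnecessary, at every depth, for the analytic activations and normalizations used in current language models. Each pair of student and teacher architectures has one finite set of inputs, independent of the accuracy and of the weights, on which agreement forces agreement at all lengths. For bounded weights, the error at any length is at most a multiple of the error on this set. The multiple is a constant for rotary encodings and fixed-slope ALiBi, and a larger finite set brings it arbitrarily close to one. It is polylogarithmic in the test length when scores are scaled by \(\log n\). As a consequence, maximum likelihood on \(M\) sequences of one fixed length learns the next-token law at the rate \(1/M\) on every context of every length, up to these factors. The proof combines a length-independent compactness of attention with division by analytic functions. Examples show that analyticity and the weight bound cannot be dropped, and that the growing factors are needed. The finite set and the constants are not explicit, and a polynomial bound on the training length would imply arithmetic circuit lower bounds.
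\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that two transformers agree within \(\varepsilon\) on all sequences of length at most \(N\). How large must \(N\) be for them to agree within \(O(\varepsilon)\) on all sequences? \citet{izzo2025} gave a bound polynomial in \(1/\varepsilon\) for two softmax layers. This left open both the case of deeper networks and the true dependence on \(\varepsilon\). We settle the two together for architectures with analytic activations, such as GELU and SwiGLU: at every depth, \(N\) can be taken independent of \(\varepsilon\). We also determine how the positional scheme affects the amplification of errors, and derive a learning rate that holds at all lengths.

\paragraph{Length generalization of transformers.}
\citet{huang2025} proved that an idealized regularized learner eventually length-generalizes in a finite-precision model. \citet{ahuja2024} treated exact fitting for simplified architectures. \citet{chen2025} asked for computable training lengths. \citet{yang2026} showed that none exists for language recognition by transformers, and gave a tight exponential bound at fixed precision. Further bounds for multi-layer fixed-precision models are due to \citet{henry2026}. These results concern exact agreement. The closest work is that of \citet{izzo2025}, who allow real weights and approximate agreement. For two layers with Lipschitz activations, they obtain error \(O(\varepsilon)\) at all lengths from
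\begin{equation}
\label{eq:previous}
 N\lesssim(C/\varepsilon)^{\max\{3,\,1/\gamma\}},
\end{equation}
where \(C\) is exponential in the weight norms and \(\gamma\) is a margin between positional biases. They also ask whether the dependence on \(\gamma\) is an artifact of the analysis. Their proof replaces a long input by a short one with nearly the same outputs. This costs an additive error, so the short input must grow as \(\varepsilon\) decreases.

\paragraph{Attention across context lengths.}
An attention head is an exponentially tilted mean under a probability measure on the prefix. Its regularity can therefore be bounded without reference to the number of tokens~\citep{castin2024}. \citet{furuya2026} build on this to place inputs of all lengths in one compact space. They identify heads with derivatives of a log-Laplace transform, bound the higher derivatives uniformly over measures, and show that finitely many such probes suffice for uniform approximation. Their statistical result assumes equal training and test distributions, and they do not address extrapolation in length. We use their idea with the roles of inputs and weights exchanged. Each \emph{input} becomes a probe of the weights, and the probes of all lengths form one precompact family of smooth functions on parameter space.

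\paragraph{Finite determination of analytic families.}
Noetherian arguments have long been used to produce finite test sets for exact equality, in formal languages~\citep{albert1985} and in tame analytic geometry~\citep{tougeron1991,vandendries1996}. Identification from finitely many experiments was studied for dynamical systems by \citet{sontag2002} and for neural networks by \citet{sarangi2026}; see \citet{konda2026} for identifiability of deep attention. In singular learning theory, \citet{watanabe2009} uses Noetherianity and resolution of singularities to compare a log-likelihood ratio with its mean, without losing a power at degenerate parameters. We need a comparison of this kind that is uniform in the input length. We obtain it from the method of initial exponents~\citep{bierstone1987} and the division theorem of \citet{malgrange1966}. Both tools are classical. The contribution here is their combination with the all-length compactness above.

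\paragraph{Contributions and organization.}
Section~\ref{sec:framework} defines the model and states the results. Theorem~\ref{thm:fixed} gives a finite training set that depends only on the two architectures, and from which errors transfer \emph{linearly} to every length. For bounded positional schemes, Theorem~\ref{thm:norming} reduces the amplification factor to \(1+\kappa\), still with a training length independent of the accuracy. Theorem~\ref{thm:margin} treats the model of \citet{izzo2025} at any depth. It removes \(\varepsilon\) from \eqref{eq:previous}, and shows that the margin can be paid for by a factor polynomial in \(1/\gamma\) in place of an exponential training length. Theorem~\ref{thm:learning} is the resulting guarantee for maximum likelihood. Section~\ref{sec:limits} shows why each hypothesis is present; in particular, the conclusions are false for ReLU. Unlike \eqref{eq:previous}, our training lengths are not explicit in the size of the network, and Proposition~\ref{prop:circuits} gives an obstacle to making them polynomial. Complete proofs are in the appendices.

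\section{All-length error transfer}
\label{sec:framework}

We compare a student transformer with a teacher transformer, each with real weights shared across lengths. After describing the architectures, we state the deterministic transfer theorems and then their statistical consequence.

Tokens lie in a nonempty bounded set \(\Omega\subset\R^{d_0}\); a finite vocabulary is the case of one-hot vectors. Put \(\Seq\eqdef\bigsqcup_{n\geq1}\Omega^n\), and write \(\abs z\) for the length of \(z\in\Seq\). Outputs lie in \(\R^{d'}\), which carries an arbitrary fixed norm \(\norm\cdot\).

\subsection{Analytic softmax transformers}
\label{sec:architecture}

\paragraph{Pointwise maps.}
The operations applied at a single position must be analytic, and must not oscillate infinitely often.

\begin{definition}[Tame map]
\label{def:tame}
A map \(\R^k\to\R^l\) is \emph{tame} if it is real analytic on \(\R^k\) and is definable, with real parameters, in the Pfaffian closure of the ordered real field.
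\end{definition}

This structure is o-minimal~\citep{speissegger1999} and admits analytic cell decomposition~\citep{lion2000}. Only the following consequences are used.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=2pt]
\item Polynomials, \(\exp\), and \(\operatorname{erf}\) are tame. Sums, products, compositions, and partial derivatives of tame functions are tame. So are \(1/f\), \(\sqrt f\), and \(\log f\) when \(f\) is tame and positive.
\item The space \(\R^k\) is definable, and so is the intersection of a definable set with the zero set of a tame function. Every definable set is a finite union of connected, definable, real-analytic submanifolds.
\end{enumerate}
Let \(\theta\in\R^p\) list all weights. A \emph{pointwise map} applies \(u\mapsto G(\theta,u)\) at every position, where \(G\) is tame. By (T1), this covers affine layers and plain or gated MLPs with GELU, SiLU, sigmoid, softplus, or \(\tanh\). It also covers LayerNorm and RMSNorm with a positive stabilizer, residual connections around any of these, and a final log-softmax.

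\paragraph{Attention with a positional scheme.}
At each length \(n\), a head comes with fixed weights \(w_{ij}\geq0\) satisfying \(\sum_jw_{ij}=1\), fixed matrices \(R_{ij}\), and fixed vectors \(\psi_{ij}\), for \(i,j\leq n\). These may depend on \(n\). The head has pointwise maps \(q,k,v\) and a bias vector \(\phi\), which is a block of \(\theta\). On hidden states \(u_1,\ldots,u_n\), it computes
\begin{equation}
\label{eq:head}
 s_{ij}\eqdef q(\theta,u_i)^\top R_{ij}\,k(\theta,u_j)+\phi^\top\psi_{ij},
 \qquad
 \av v_i\eqdef\frac{\sum_jw_{ij}e^{s_{ij}}v(\theta,u_j)}{\sum_jw_{ij}e^{s_{ij}}}.
\end{equation}
An attention block adds the outputs of finitely many heads to \(u_i\). Pre-normalization and output projections are absorbed into \(q,k,v\). The usual causal mask is \(w_{ij}=i^{-1}\mathbf 1_{\{j\leq i\}}\).

\paragraph{The architecture and its scale.}
An \emph{analytic transformer} starts from \(u_i\eqdef(z_i,e_{n,i})\), where the fixed position features \(e_{n,i}\) are uniformly bounded. It applies finitely many pointwise maps and attention blocks, and returns the last state \(T_\theta(z)\in\R^{d'}\). Its \emph{architecture} consists of all these data except \(\theta\), including \(\Omega\) and the positional scheme. A \emph{scale} of the architecture is a sequence \(\Lambda_n\geq1\) that bounds the norms of all \(R_{ij}\) and \(\psi_{ij}\) at length \(n\). The weights \(w_{ij}\) do not enter the scale.

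\begin{example}[Scales of common schemes]
\label{ex:schemes}
The scale is bounded without positional encoding, and with sinusoidal, periodic, or normalized positions. It is also bounded for rotary encodings with fixed frequencies~\citep{su2024}, for learned biases on finitely many distance buckets, for sliding windows, and for ALiBi with fixed slopes~\citep{press2022}. The last two are choices of \(w_{ij}\). Multiplying scores by \(\log n\)~\citep{chiang2022,huang2025} gives \(\Lambda_n=\log(en)\). A learned ALiBi slope corresponds to \(\psi_{ij}=j-i\) and \(\Lambda_n=n\).
\end{example}

\subsection{Transfer theorems}
\label{sec:main}

Fix a student architecture \(T\) with weights \(\theta\in\R^p\) and a teacher architecture \(T^\star\) with weights \(\theta^\star\in\R^{p^\star}\). They share the input and output spaces, but may differ in depth, width, and positional scheme. Let \(\Lambda_n\) be a scale for both. For \(S\subset\Seq\), define
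\begin{equation}
\label{eq:error}
 \Err_S(\theta,\theta^\star)\eqdef
 \sup_{z\in S}\norm{T_\theta(z)-T^\star_{\theta^\star}(z)}.
\end{equation}
We write \(\Err_{\leq N}\) when \(S\) consists of all inputs of length at most \(N\). If \(S\) is finite and \(N\) is its largest length, then \(\Err_S\leq\Err_{\leq N}\). Let \(K_B\eqdef[-B,B]^{p+p^\star}\).

\paragraph{A training set that depends only on the architectures.}
In the first theorem, the finite set is chosen before the weights, the weight bound, and the accuracy.

\begin{theorem}[Linear transfer from a fixed finite set]
\label{thm:fixed}
For any two analytic transformer architectures, there is a finite set \(S_0\subset\Seq\) with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item For all real weights, \(\Err_{S_0}(\theta,\theta^\star)=0\) implies \(T_\theta=T^\star_{\theta^\star}\) on \(\Seq\).
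\item For every \(B>0\), there are constants \(C,a\geq0\) such that, for all \((\theta,\theta^\star)\in K_B\) and \(z\in\Seq\),
\begin{equation}
\label{eq:transfer}
 \norm{T_\theta(z)-T^\star_{\theta^\star}(z)}
 \leq C\,\Lambda_{\abs z}^{a}\,\Err_{S_0}(\theta,\theta^\star).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The error on a fixed input is a tame function of the weights. Finitely many of these functions generate the ideal of all of them at every point of parameter space (Lemma~\ref{lem:generation}). Malgrange's theorem then writes each error as a combination of the generators, with coefficients controlled by finitely many of its derivatives (Proposition~\ref{prop:division}). Derivatives of a tilted mean are built from tilted means, so the length enters their size only through \(\Lambda_n\) (Lemma~\ref{lem:derivatives}). The full proof is in Appendix~\ref{app:transfer}.
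\end{proof}

With a bounded scale, training error \(\varepsilon\) thus gives error \(O(\varepsilon)\) at all lengths. With logarithmic scaling, it gives \(O(\varepsilon\log^a(en))\) at length \(n\). The theorem assumes nothing about how the student was trained, and nothing about identifiability or genericity of the weights.

\paragraph{Transfer with almost no loss.}
The constant in \eqref{eq:transfer} can be large. For bounded scales, a larger finite set removes it.

\begin{theorem}[Transfer with factor \(1+\kappa\)]
\label{thm:norming}
Assume \(\sup_n\Lambda_n<\infty\). For every \(B>0\) and \(\kappa>0\), there is a finite set \(S\subset\Seq\) such that
\begin{equation}
\label{eq:norming}
 \Err_{\Seq}(\theta,\theta^\star)\leq(1+\kappa)\Err_S(\theta,\theta^\star)
 \qquad\text{for all }(\theta,\theta^\star)\in K_B.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The error functions of all inputs form a precompact family of smooth functions of the weights. Choose a finite net. The difference between an error function and its neighbor in the net is small and lies in the ideal. It is therefore at most \(\kappa\) \emph{times the error on \(S_0\)}. See Appendix~\ref{app:assembly}.
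\end{proof}

Taking \(\kappa=1\) gives one length \(N\) such that, for every \(\varepsilon\geq0\), agreement within \(\varepsilon\) up to length \(N\) implies agreement within \(2\varepsilon\) everywhere.

\begin{remark}[Why the transfer is linear]
One could try to bound the distance to the set of exactly agreeing weights by a \L{}ojasiewicz inequality. That yields only a fractional power of the training error when the parametrization is singular, as it is for a student with redundant units. Division compares the errors on different inputs directly, and never passes through a distance between weights.
\end{remark}

\paragraph{Local biases with a margin.}
\citet{izzo2025} let the most recent tokens compete with the whole prefix. Call an architecture \emph{locally boosted} if there is \(\tau\geq0\) such that every head has the usual causal mask, \(\norm{R_{ij}}\leq1\), and
\begin{equation}
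\label{eq:boost}
 \phi^\top\psi_{ij}=\phi_{i-j}\log i\quad\text{if }0\leq i-j\leq\tau,
 \qquad \phi^\top\psi_{ij}=0\quad\text{otherwise}.
\end{equation}
Weights have \emph{margin} \(\gamma\) if, in every head, each entry of the list \((\phi_0,\ldots,\phi_\tau,1)\) either equals the maximum of the list or lies at least \(\gamma\) below it. The bound \eqref{eq:previous} concerns two layers, with these biases in the first. We allow them in every layer.

\begin{theorem}[Locally boosted attention at any depth]
\label{thm:margin}
Let \(T,T^\star\) be locally boosted analytic architectures, and let \(S_0\) be the set constructed for Theorem~\ref{thm:fixed}. For every \(B>0\), there are \(C,a\geq0\) such that, for all \(\gamma\in(0,1]\) and all \((\theta,\theta^\star)\in K_B\) with margin \(\gamma\),
\begin{equation}
\label{eq:margin}
 \Err_{\Seq}(\theta,\theta^\star)\leq C\gamma^{-a}\Err_{S_0}(\theta,\theta^\star).
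\end{equation}
Moreover, for every \(B,\gamma,\kappa>0\) with \(\gamma\leq1\), some finite set \(S\) satisfies \(\Err_{\Seq}\leq(1+\kappa)\Err_S\) on all such pairs.
\end{theorem}

Appendix~\ref{app:margin} gives the proof. The margin keeps the attention mass on non-maximal biases of order \(i^{-\gamma/2}\), which absorbs the powers of \(\log i\) in their derivatives.

\subsection{Generalization bound from short sequences}
\label{sec:learning}

Linear transfer preserves statistical rates. Let \(\Omega\) be a finite vocabulary, and let both architectures end with a log-softmax. Write \(p_\theta(\cdot\mid z)\) and \(p^\star(\cdot\mid z)\) for the next-token laws of the student and the teacher. Fix any \(N\) at least as large as every length in \(S_0\). A training sequence has \(N+1\) tokens. The first is drawn from a fixed law of full support, and the others are sampled from the teacher. For independent sequences \(Z^1,\ldots,Z^M\), put
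\[
 \widehat{\mathcal L}(p)\eqdef
 -\frac1M\sum_{l=1}^M\sum_{i=1}^N\log p(Z^l_{i+1}\mid Z^l_{1:i}).
\]

\begin{theorem}[Learning every context from one training length]
\label{thm:learning}
Fix \(B>0\), and let \(a\) be as in Theorem~\ref{thm:fixed}. There is a constant \(C\) such that, for every \(\theta^\star\in[-B,B]^{p^\star}\), \(M\geq1\), and \(\delta\in(0,1)\), the following holds with probability at least \(1-\delta\). Whenever \(\eta\geq0\) and \(\widehat\theta\in[-B,B]^p\) satisfy \(\widehat{\mathcal L}(p_{\widehat\theta})\leq\widehat{\mathcal L}(p^\star)+\eta\),
\begin{equation}
\label{eq:learning}
 \KL\bigl(p^\star(\cdot\mid z)\,\big\|\,p_{\widehat\theta}(\cdot\mid z)\bigr)
 \leq C\,\Lambda_{\abs z}^{2a}\left(\frac{\log(2/\delta)}M+\eta\right)
 \qquad\text{for all }z\in\Seq.
\end{equation}
\end{theorem}

If the student class contains the teacher, exact maximum likelihood has \(\eta=0\). For a bounded scale, the error is then \(O(1/M)\) uniformly over all contexts, and so under any test distribution. The training length stays fixed as \(M\) grows. We do not analyze whether an optimizer achieves a small \(\eta\). The proof is in Appendix~\ref{app:learning}.

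\section{The role of the hypotheses}
\label{sec:limits}

Networks with a single attention head already show what cannot be improved. Both propositions below are proved in Appendix~\ref{app:limits}.

\begin{proposition}[Four obstructions]
\label{prop:limits}
Let \(\Omega=\{0,1\}\) and \(N\geq2\). In each case there is one fixed architecture, used for both student and teacher, with weights as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item \emph{ReLU.} With a ReLU readout and weights bounded by \(2\), one can have \(\Err_{\leq N}=0\) and \(\Err_{\Seq}\geq1/(2N)\).
\item \emph{Large weights.} With a \(\tanh\) readout and weights bounded by \(2B\), for an integer \(B\geq1\), one can have \(\Err_{\leq N}\leq2e^{-2B/N}\) and \(\Err_{\Seq}\geq1/5\).
\item \emph{Logarithmic scale.} For \(n\geq3\), with a locally boosted head, weights bounded by \(2\), and margin \(\gamma=1/\log n\), one can have \(\Err_{\leq N}\leq(\gamma/4)\log N\) and error at least \(1/7\) at length \(n\).
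\item \emph{Learned slope.} For even \(n\), with \(\psi_{ij}=j-i\) and weights bounded by \(1\), one can have \(\Err_{\leq N}\leq N/(4n)\) and error at least \(1/9\) at length \(n\).
\end{enumerate}
\end{proposition}

By (a), ReLU networks do need a training length that grows with the accuracy. By (b), the constant in \eqref{eq:transfer} must depend on the weight bound. By (c) and (d), the powers of \(\Lambda_n\) and \(1/\gamma\) in \eqref{eq:transfer} and \eqref{eq:margin} cannot be removed, although we do not determine the best exponents. Part (c) also completes the answer about the margin. An absolute amplification factor requires \(N\geq e^{c/\gamma}\), whereas a factor polynomial in \(1/\gamma\) requires no growth of \(N\).

\paragraph{Dependence on the size of the network.}
The remaining question is the length of the inputs in \(S_0\). Even for a plain SwiGLU network, it contains a problem of algebraic complexity.

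\begin{proposition}[Training length and arithmetic circuits]
\label{prop:circuits}
For every \(s\geq1\), there is an analytic architecture with bounded scale and \(O(s^2)\) weights that has the following property. Suppose that a nonzero real polynomial \(Q(t)\) is computable from \(t\) and real constants by \(s\) additions, subtractions, and multiplications, and that \(Q(1)=\cdots=Q(k)=0\). Then, with this architecture as both student and teacher, every set satisfying Theorem~\ref{thm:fixed}(a) contains an input of length greater than \(k\).
\end{proposition}

The choice \(Q(t)=\prod_{j\leq k}(t-j)\) shows that the training length must grow with the architecture. Conversely, an upper bound polynomial in the number of weights would force every such \(Q\) to require \(k^{\Omega(1)}\) operations. To our knowledge no superpolylogarithmic bound is known, and by the argument of \citet{shub1995} such a bound would separate P from NP over \(\mathbb C\).

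\section{Conclusion}
\label{sec:conclusion}

For analytic softmax transformers of any depth, higher accuracy on long inputs requires a better fit on a fixed set of inputs, and no increase in training length. The amplification of errors is governed by the scale of the positional scheme. It is bounded for the standard schemes, polylogarithmic under logarithmic scaling, and polynomial for learned slopes. The proof treats inputs of all lengths as one family of probes of the weights, and divides each probe by finitely many others. These are existence results, and they give no numerical training length for a particular model. We do not know whether that length is computable from the architecture for the standard schemes.

\appendix

\section{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:norming}}
\label{app:transfer}

The argument has three independent ingredients. Section~\ref{app:derivatives} bounds derivatives in the weights at all lengths, and is the only part specific to attention. Section~\ref{app:generation} selects finitely many generators from an arbitrary family of tame functions. Section~\ref{app:division} turns membership in their ideal into a linear inequality. Section~\ref{app:assembly} combines them.

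For a compact set \(K\), write \(\norm f_{C^m(K)}\eqdef\max_{\abs\alpha\leq m}\sup_K\abs{\partial^\alpha f}\). On an affine subspace, derivatives refer to fixed affine coordinates.

\subsection{Derivative bounds at all lengths}
\label{app:derivatives}

Let \(w\) be a probability vector on a finite set, and let \(s_j(\theta),v_j(\theta)\) be smooth real functions. For a family \(h=(h_j)\), put
\[
 \av h\eqdef\frac{\sum_jw_je^{s_j}h_j}{\sum_jw_je^{s_j}}
 =\partial_t\log\sum_jw_je^{s_j+th_j}\Big|_{t=0}.
\]
This is the log-Laplace form of a head used by \citet{furuya2026}. The next bound involves neither \(w\) nor the number of indices.

\begin{lemma}[Derivatives of a tilted mean]
\label{lem:tilted}
Let \(m\geq1\) be an integer and \(c,\lambda\geq1\). Suppose that, at a given point \(\theta\),
\[
 \max_j\abs{\partial^\beta v_j}\leq c\lambda^{\abs\beta}\quad(0\leq\abs\beta\leq m),
 \qquad
 \av{\abs{\partial^\beta s}^m}^{1/m}\leq c\lambda^{\abs\beta}\quad(1\leq\abs\beta\leq m).
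\]
Then \(\abs{\partial^\alpha\av v}\leq C_mc^{m+1}\lambda^{\abs\alpha}\) at that point for \(\abs\alpha\leq m\), where \(C_m\) depends only on \(m\).
\end{lemma}

\begin{proof}
For any first-order partial derivative \(\partial\), the quotient rule gives
\[
 \partial\av h=\av{\partial h}+\av{h\,\partial s}-\av h\av{\partial s}.
\]
By induction, \(\partial^\alpha\av v\) is a signed sum of at most \(C_m\) products of brackets. Taken together, the brackets of one product contain one factor \(\partial^{\beta_0}v\) and factors \(\partial^{\beta_1}s,\ldots,\partial^{\beta_r}s\), where \(\beta_0+\cdots+\beta_r=\alpha\) and \(\beta_1,\ldots,\beta_r\neq0\). In particular \(r\leq m\). Bound the factor involving \(v\) by its maximum. Each bracket is an expectation with at most \(m\) remaining factors, so H\"older's inequality bounds it by the product of their \(L^m\) norms. The whole product is at most \(c^{r+1}\lambda^{\abs\alpha}\).
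\end{proof}

\begin{lemma}[Regularity in the weights]
\label{lem:derivatives}
Let \(T\) be an analytic architecture with \(L\) attention blocks and scale \(\Lambda_n\). For each \(z\in\Seq\), the map \(\theta\mapsto T_\theta(z)\) is tame. For every compact \(K\subset\R^p\) and \(m\geq1\), there is \(C\) such that
\begin{equation}
\label{eq:derivatives}
 \norm{\partial_\theta^\alpha T_\theta(z)}\leq C\Lambda_{\abs z}^{L\abs\alpha}
 \qquad(\theta\in K,\ z\in\Seq,\ \abs\alpha\leq m).
\end{equation}
\end{lemma}

\begin{proof}
For a fixed input, the network is a finite composition of the operations in (T1), and the denominators in \eqref{eq:head} are positive. This proves tameness.

Say that hidden states have \emph{growth} \(\lambda\geq1\) if \(\norm{\partial^\alpha u_i}\leq C\lambda^{\abs\alpha}\) for all \(i\), all \(\abs\alpha\leq m\), and all \(\theta\in K\). Here \(\lambda\) may depend on \(n=\abs z\), but \(C\) does not depend on the input. The initial states are bounded and independent of \(\theta\), so they have growth \(1\).

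\step{Pointwise maps}
Suppose that the states have growth \(\lambda\). The case \(\alpha=0\) confines \((\theta,u_i)\) to a compact set independent of the input. On that set, the derivatives of a pointwise map \(G\) up to order \(m\) are bounded. By the chain rule, \(\partial^\alpha[G(\theta,u_i)]\) is a fixed finite sum of terms. Each is a derivative of \(G\) times derivatives of \(u_i\) of total order at most \(\abs\alpha\). Hence the new states have growth \(\lambda\).

\step{Attention blocks}
By the previous step, queries, keys, and values have growth \(\lambda\). The Leibniz rule gives
\[
 \abs{\partial^\beta s_{ij}}\leq C\Lambda_n\lambda^{\abs\beta}
 \leq C(\Lambda_n\lambda)^{\abs\beta}
 \qquad(1\leq\abs\beta\leq m).
\]
Apply Lemma~\ref{lem:tilted} to each row \(i\) and each coordinate of the values. The output of the block has growth \(\Lambda_n\lambda\). After \(L\) blocks the growth is \(\Lambda_n^L\).
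\end{proof}

\subsection{Finitely many generators at every point}
\label{app:generation}

Let \(\R[[y]]\) be the ring of formal power series in \(y=(y_1,\ldots,y_D)\), with maximal ideal \(\mathfrak m\). For a smooth function \(f\) on \(\R^D\), let \(\widehat f_\xi\in\R[[y]]\) be its Taylor series at \(\xi\). By Krull's intersection theorem, every ideal \(I\subset\R[[y]]\) satisfies
\begin{equation}
\label{eq:krull}
 I=\bigcap_{l\geq1}(I+\mathfrak m^l).
\end{equation}
The next proof applies the method of initial exponents~\citep{bierstone1987} on the cells given by (T2). The finiteness of the number of cells is what makes the result global.

\begin{lemma}[Global finite generation]
\label{lem:generation}
Let \(\cD\) be any nonempty set of tame functions \(\R^D\to\R\). There is a finite nonempty \(\cD_0\subset\cD\) such that, for every \(f\in\cD\) and \(\xi\in\R^D\), the series \(\widehat f_\xi\) lies in the ideal generated by \(\{\widehat g_\xi:g\in\cD_0\}\).
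\end{lemma}

\begin{proof}
Call a set \(Z\subset\R^D\) \emph{good} if some finite subfamily has the required property at all \(\xi\in Z\). A finite union of good sets is good. We show by induction on the dimension that every connected, definable, analytic submanifold \(Z\) is good. The case \(Z=\R^D\) is the lemma.

\step{Taylor series along \(Z\)}
Let \(\cA\) be the ring of restrictions to \(Z\) of tame functions on \(\R^D\). Since \(Z\) is connected, the identity theorem makes \(\cA\) an integral domain. By (T1), each \(f\in\cD\) defines a series
\[
 F_f\eqdef\sum_\alpha\frac{(\partial^\alpha f)|_Z}{\alpha!}\,y^\alpha\in\cA[[y]].
\]
Let \(J\subset\cA[[y]]\) be the ideal generated by these series. For \(\xi\in Z\), evaluation of coefficients is a ring homomorphism \(F\mapsto F(\xi)\) into \(\R[[y]]\), and \(F_f(\xi)=\widehat f_\xi\). If \(J=0\), then \(Z\) is good. Assume from now on that \(J\neq0\).

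\step{Initial exponents}
Order \(\N^D\) by total degree, breaking ties lexicographically. This order is invariant under translation, and every exponent has finitely many predecessors. For \(F\neq0\), let \(\ini(F)\) be the least exponent with a nonzero coefficient. By Dickson's lemma, there are nonzero \(G_1,\ldots,G_r\in J\) such that
\[
 \ini(F)\in\bigcup_{i=1}^r\bigl(\ini(G_i)+\N^D\bigr)
 \qquad\text{for every nonzero }F\in J.
\]
Let \(c_i\in\cA\) be the coefficient of \(G_i\) at \(\ini(G_i)\). The product \(c\eqdef c_1\cdots c_r\) is nonzero because \(\cA\) is a domain. The \(G_i\) are combinations of the series \(F_g\) for \(g\) in some finite set \(\cD_Z\subset\cD\).

\step{Reduction where \(c\neq0\)}
Fix \(\xi\in Z\) with \(c(\xi)\neq0\), and let \(I\) be the ideal generated by \(\{\widehat g_\xi:g\in\cD_Z\}\). It contains every \(G_i(\xi)\). Take a nonzero \(F\in J\), with coefficient \(b\) at \(\ini(F)=\ini(G_i)+\beta\), and put
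\[
 F'\eqdef c_iF-b\,y^\beta G_i\in J.
\]
The initial terms cancel, so \(F'=0\) or \(\ini(F')>\ini(F)\). Moreover \(F(\xi)\equiv F'(\xi)/c_i(\xi)\) modulo \(I\). Given \(l\), finitely many repetitions reach a series with no terms of degree less than \(l\). Therefore \(F(\xi)\in I+\mathfrak m^l\) for every \(l\), and \eqref{eq:krull} gives \(F(\xi)\in I\). Taking \(F=F_f\) shows that \(Z\cap\{c\neq0\}\) is good.

\step{The exceptional set}
The set \(Z\cap\{c=0\}\) is definable. By the identity theorem it has empty interior in \(Z\); in particular, it is empty when \(Z\) is a point. By (T2) it is a finite union of connected, definable, analytic submanifolds. Each has smaller dimension than \(Z\), since one of the same dimension would be open in \(Z\). They are good by induction, and hence so is \(Z\).
\end{proof}

\subsection{Division with bounds}
\label{app:division}

We use the following classical result.

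\begin{theorem}[{\citealp[Chapter~VI, Theorem~1.1]{malgrange1966}}]
\label{thm:malgrange}
Let \(g_1,\ldots,g_r\) be real analytic on \(\R^D\), and let \(f\in C^\infty(\R^D)\). Then \(f=\sum_ia_ig_i\) for some \(a_i\in C^\infty(\R^D)\) if and only if, at every point, the Taylor series of \(f\) lies in the ideal generated by the Taylor series of the \(g_i\).
\end{theorem}

The subspace \(H\) and the cutoff \(\chi\) in the next statement are needed only in Appendix~\ref{app:margin}.

\begin{proposition}[Linear comparison with the generators]
\label{prop:division}
Let \(\cD\) and \(\cD_0=\{g_1,\ldots,g_r\}\) be as in Lemma~\ref{lem:generation}. Let \(H\subset\R^D\) be an affine subspace and \(K\subset H\) a compact set. There are a closed ball \(K'\subset H\), an integer \(m\geq1\), and \(C_0>0\) such that, for all \(f\in\operatorname{span}\cD\) and \(\chi\in C^\infty(H)\),
\begin{equation}
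\label{eq:division}
 \abs{\chi(\xi)f(\xi)}\leq C_0\norm{\chi f}_{C^m(K')}\max_{i\leq r}\abs{g_i(\xi)}
 \qquad(\xi\in K).
\end{equation}
\end{proposition}

\begin{proof}
\step{Membership}
Let \(\mathcal I\) be the ideal of \(C^\infty(H)\) generated by the analytic functions \(g_i|_H\). By Lemma~\ref{lem:generation} and Theorem~\ref{thm:malgrange}, each \(f\in\operatorname{span}\cD\) is a combination of the \(g_i\) with coefficients in \(C^\infty(\R^D)\). Restricting to \(H\) gives \(\chi f\in\mathcal I\).

\step{Closedness}
Give \(C^\infty(H)\) the Fr\'echet topology of locally uniform convergence of all derivatives. By Theorem~\ref{thm:malgrange} on \(H\) and by \eqref{eq:krull}, a function belongs to \(\mathcal I\) exactly when it satisfies a family of linear conditions. Each condition involves finitely many derivatives at one point, and so defines a closed subspace. Thus \(\mathcal I\) is closed and is itself a Fr\'echet space.

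\step{A uniform bound on the coefficients}
The map \((a_i)\mapsto\sum_ia_ig_i\) is a continuous linear surjection from \(C^\infty(H)^r\) onto \(\mathcal I\). By the open mapping theorem, the image of \(\{(a_i):\sup_K\sum_i\abs{a_i}<1\}\) contains a set
\[
 \{h\in\mathcal I:\norm h_{C^m(K')}<1/C_0\},
\]
for some closed ball \(K'\), some \(m\geq1\), and some \(C_0>0\). Given \(h\in\mathcal I\) and \(t>C_0\norm h_{C^m(K')}\), the function \(h/t\) lies in this set. Hence \(\abs h\leq t\max_i\abs{g_i}\) on \(K\). Take the infimum over \(t\) and set \(h=\chi f\).
\end{proof}

\subsection{Assembly}
\label{app:assembly}

Put \(D\eqdef p+p^\star\). For \(z\in\Seq\) and a linear functional \(\ell\) on \(\R^{d'}\) of dual norm at most one, define
\[
 f_{z,\ell}(\theta,\theta^\star)\eqdef\ell\bigl(T_\theta(z)-T^\star_{\theta^\star}(z)\bigr).
\]
Let \(\cD\) be the set of all these functions. They are tame by Lemma~\ref{lem:derivatives}. Take \(\cD_0\) from Lemma~\ref{lem:generation}, choose one representation \(f_{z,\ell}\) of each of its members, and let \(S_0\) collect the inputs \(z\) that occur. This choice does not involve \(B\), and
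\begin{equation}
\label{eq:generators}
 \max_{g\in\cD_0}\abs g\leq\Err_{S_0}\qquad\text{on }\R^D.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Proposition~\ref{prop:division} with \(H=\R^D\), \(K=K_B\), and \(\chi=1\). Let \(L\) bound the number of attention blocks in both architectures. Lemma~\ref{lem:derivatives} gives \(\norm{f_{z,\ell}}_{C^m(K')}\leq C_1\Lambda_{\abs z}^{Lm}\), with \(C_1\) independent of \(z\) and \(\ell\). By \eqref{eq:division} and \eqref{eq:generators},
\[
 \abs{f_{z,\ell}}\leq C_0C_1\Lambda_{\abs z}^{Lm}\Err_{S_0}\qquad\text{on }K_B.
\]
The supremum over \(\ell\) gives (b) with \(a=Lm\). Every pair of real weights lies in some \(K_B\), and \(S_0\) does not depend on \(B\). So (b) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norming}]
Keep \(K'\), \(m\), and \(C_0\) from the previous proof. Since the scale is bounded, Lemma~\ref{lem:derivatives} shows that \(\cD\) is bounded in \(C^{m+1}(K')\). The ball \(K'\) is convex, so the derivatives up to order \(m\) are uniformly Lipschitz on it. By the Arzel\`a--Ascoli theorem, there is a finite \(\cD_1\subset\cD\) such that each \(f\in\cD\) has some \(f'\in\cD_1\) with \(\norm{f-f'}_{C^m(K')}\leq\kappa/C_0\).

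Let \(S\) consist of \(S_0\) and one representing input for each member of \(\cD_1\). Applying \eqref{eq:division} to \(f-f'\in\operatorname{span}\cD\) gives, on \(K_B\),
\begin{equation}
\label{eq:net}
 \abs f\leq\abs{f'}+\abs{f-f'}\leq\Err_S+\kappa\Err_{S_0}\leq(1+\kappa)\Err_S.
\end{equation}
The supremum of the left side over \(f\in\cD\) is \(\Err_{\Seq}\).
\end{proof}

\section{Proof of the transfer bound with a margin}
\label{app:margin}

Weights with a margin lie on finitely many affine subspaces, according to which biases tie for the maximum. We bound derivatives along each subspace and reuse Appendix~\ref{app:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\step{Patterns of maximal biases}
Set \(\phi_*\eqdef1\). A \emph{pattern} assigns to each head of the two networks a nonempty set \(P\subset\{0,\ldots,\tau,*\}\). Fix a pattern. Let \(H\subset\R^D\) be the affine subspace on which, in each head, the entries \(\phi_t\) with \(t\in P\) are equal. Their common value \(\bar\phi\) is an affine function on \(H\), and \(\bar\phi=1\) if \(*\in P\).

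Choose a smooth \(\vartheta:\R\to[0,1]\) that vanishes on \((-\infty,1/2]\) and equals one on \([1,\infty)\). On \(H\), define
\[
 \chi_\gamma\eqdef\prod_{\text{heads}}\ \prod_{t\notin P}
 \vartheta\!\left(\frac{\bar\phi-\phi_t}\gamma\right).
\]
Then \(\abs{\partial^\alpha\chi_\gamma}\leq C_\alpha\gamma^{-\abs\alpha}\). On the support of \(\chi_\gamma\), we have \(\phi_t\leq\bar\phi-\gamma/2\) for all \(t\notin P\). A pair with margin \(\gamma\) lies in the subspace of its own pattern of maximizers, and \(\chi_\gamma=1\) at that pair.

\step{Derivative bounds along \(H\)}
Fix a compact \(K'\subset H\) and \(m\geq1\). We claim that, at all points of \(K'\cap\operatorname{supp}\chi_\gamma\), the hidden states satisfy
\begin{equation}
\label{eq:margin-derivatives}
 \norm{\partial^\alpha u_i}\leq C\gamma^{-\abs\alpha}\qquad(\abs\alpha\leq m),
\end{equation}
with \(C\) independent of \(\gamma\) and of the input. The initial states satisfy this bound, and pointwise maps preserve it as in Lemma~\ref{lem:derivatives}.

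Consider a head whose input satisfies \eqref{eq:margin-derivatives}. Its values and its content scores \(q^\top R_{ij}k\) then satisfy the same kind of bound. In rows \(i<2\tau+2\), the bias has bounded derivatives, so Lemma~\ref{lem:tilted} applies with \(\lambda=1/\gamma\).

In a row \(i\geq2\tau+2\), subtract \((\bar\phi-1)\log i\) from every score. This leaves the head unchanged. Call position \(j\leq i\) \emph{dominant} if \(i-j\in P\), or if \(i-j>\tau\) and \(*\in P\). At a dominant position the shifted bias equals \(\log i\) in the first case and \(0\) in the second, so it is constant on \(H\). At any other position it is affine, with gradient at most \(C\log i\).

The exponentials of the shifted biases sum to at least \(i-\tau-1\geq i/2\) over the dominant positions. A non-dominant position at offset \(t\leq\tau\) contributes \(i^{1+\phi_t-\bar\phi}\leq i^{1-\gamma/2}\). If \(*\notin P\), the positions at offsets above \(\tau\) contribute at most \(i\cdot i^{1-\bar\phi}\leq i^{1-\gamma/2}\) in total. The content scores are bounded, so the attention mass of the non-dominant positions is at most \(Ci^{-\gamma/2}\). For \(1\leq\abs\beta\leq m\), the shifted scores therefore obey
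\[
 \av{\abs{\partial^\beta s}^m}^{1/m}
 \leq C\gamma^{-\abs\beta}+C\,i^{-\gamma/(2m)}\log i
 \leq C'\gamma^{-\abs\beta},
\]
because \(x^{-b}\log x\leq1/b\) for \(x\geq1\) and \(b>0\). Lemma~\ref{lem:tilted} with \(\lambda=1/\gamma\) gives \eqref{eq:margin-derivatives} for the output of the block. Induction over the layers proves the claim.

Combining the claim with the Leibniz rule, we obtain
\begin{equation}
\label{eq:cutoff}
 \sup_{f\in\cD}\norm{\chi_\gamma f}_{C^m(K')}\leq C(K',m)\,\gamma^{-m}.
\end{equation}

\step{Transfer}
Apply Proposition~\ref{prop:division} with \(K=K_B\cap H\). The resulting \(K'\), \(m\), and \(C_0\) do not depend on \(\gamma\). At points of \(K\) where \(\chi_\gamma=1\), equations \eqref{eq:division}, \eqref{eq:generators}, and \eqref{eq:cutoff} give \(\Err_{\Seq}\leq C\gamma^{-m}\Err_{S_0}\). Taking the largest constants over the finitely many patterns proves \eqref{eq:margin}.

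For the last assertion, fix \(\gamma\). By \eqref{eq:cutoff} at order \(m+1\), the family \(\{\chi_\gamma f:f\in\cD\}\) has a finite \((\kappa/C_0)\)-net of its own members in \(C^m(K')\). Applying \eqref{eq:division} to \(\chi_\gamma(f-f')\) gives \eqref{eq:net} at points of \(K\) where \(\chi_\gamma=1\). The union of the resulting finite sets over all patterns is the required \(S\).
\end{proof}

\section{Proof of the generalization bound}
\label{app:learning}

At the fixed training length, the problem is the estimation of a law on a finite set. Theorem~\ref{thm:fixed} carries the estimate to all other lengths.

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Constants below may depend on the architectures, \(B\), \(N\), and the law of the first token. They do not depend on \(\theta^\star\), \(M\), \(\delta\), \(\eta\), or \(z\).

\step{Estimation at the training length}
Let \(P_\theta\) and \(P^\star\) be the laws on \(\Omega^{N+1}\) generated by the student and the teacher from the common first-token law. By continuity and compactness, all their atoms are at least some \(c_0>0\), uniformly over \(K_B\). Let \(\widehat P\) be the empirical law, and put \(V\eqdef\abs\Omega^{N+1}\). Hoeffding's inequality and a union bound give, with probability at least \(1-\delta\),
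\[
 \max_x\bigl(\widehat P(x)-P^\star(x)\bigr)^2\leq\frac{\log(2V/\delta)}{2M}.
\]
On this event,
\[
 \KL(\widehat P\,\|\,P^\star)
 \leq\sum_x\frac{(\widehat P(x)-P^\star(x))^2}{P^\star(x)}
 \leq\frac{C\log(2/\delta)}M.
\]
Put \(\rho\eqdef\log(2/\delta)/M+\eta\). The assumption on \(\widehat\theta\) gives
\[
 \KL(\widehat P\,\|\,P_{\widehat\theta})
 =\KL(\widehat P\,\|\,P^\star)+\widehat{\mathcal L}(p_{\widehat\theta})-\widehat{\mathcal L}(p^\star)
 \leq C\rho.
\]
By Pinsker's inequality and the triangle inequality, \(\lVert P_{\widehat\theta}-P^\star\rVert_1\leq C\sqrt\rho\).

\step{From the joint law to the outputs}
For \(\abs z\leq N\), each output coordinate is a difference of logarithms of two prefix probabilities, and both are at least \(c_0\). The logarithm is \(1/c_0\)-Lipschitz on \([c_0,1]\). Hence \(\Err_{S_0}(\widehat\theta,\theta^\star)\leq C\sqrt\rho\). For any \(z\in\Seq\), Theorem~\ref{thm:fixed} now shows that
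\[
 X\eqdef\log p_{\widehat\theta}(\cdot\mid z)-\log p^\star(\cdot\mid z)
 \quad\text{satisfies}\quad
 \abs X\leq b\eqdef C\Lambda_{\abs z}^a\sqrt\rho.
\]

\step{From the outputs to the divergence}
Under \(p^\star(\cdot\mid z)\) we have \(\mathbb Ee^X=1\). Hoeffding's lemma gives \(0=\log\mathbb Ee^X\leq\mathbb EX+b^2/2\). The divergence in \eqref{eq:learning} equals \(-\mathbb EX\), so it is at most \(b^2/2\).
\end{proof}

\section{Proofs of the obstructions}
\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In each case, use one causal head with zero content scores and value \(z_j\), written to a separate residual coordinate.

\step{(a) ReLU}
Without a bias, the head returns the frequency \(x\) of ones. At lengths up to \(N\), we have \(x\in\{0\}\cup[1/N,1]\). The readout
\[
 x_+-2\bigl(x-\tfrac1{2N}\bigr)_++\bigl(x-\tfrac1N\bigr)_+
\]
vanishes on this set. It equals \(1/(2N)\) at \(x=1/(2N)\), which occurs at length \(2N\). Compare it with the zero readout.

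\step{(b) Large weights}
Compare the readouts \(\tanh(2Bx)\) and \(\tanh(Bx)\). They agree at \(x=0\). For \(x\geq1/N\), they differ by at most \(1-\tanh(B/N)\leq2e^{-2B/N}\). At \(x=1/B\), they differ by \(\tanh2-\tanh1>1/5\).

\step{(c) Logarithmic scale}
Take \(\tau=0\), output the head value, and compare \(\phi_0=1\) with \(\phi_0=1+\gamma\). Both have margin \(\gamma\). At length \(l\leq N\), the derivative of the output in \(\phi_0\) is \(\log l\) times a covariance of two \([0,1]\)-valued variables. Its magnitude is thus at most \((\log N)/4\). On the input \(0^{n-1}1\), put \(r\eqdef(n-1)/n\in[2/3,1]\). The two outputs differ by
\[
 \frac e{e+r}-\frac1{1+r}=\frac{r(e-1)}{(e+r)(1+r)}\geq\frac{e-1}{3(e+1)}>\frac17.
\]

\step{(d) Learned slope}
Output the head value, and compare the slopes \(0\) and \(1/n\). At lengths up to \(N\), the derivative in the slope is the covariance of \(z_j\) and \(j\) under the attention weights. Its magnitude is at most \(N/4\). On the input \(0^{n/2}1^{n/2}\), the outputs are \(1/2\) and \(\sqrt e/(1+\sqrt e)\), which differ by more than \(1/9\).
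\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuits}]
\step{The architecture}
Use the position feature \(e_{n,i}=\mathbf 1_{\{i=1\}}\), an affine embedding into dimension \(4s+2\), and one causal head. Follow it by \(4s\) residual SwiGLU blocks, each with two hidden units and biases, and by an affine readout. There are \(O(s^2)\) weights.

With zero scores, the head can write \(y=1/n\) into a coordinate of the last state. Since
\[
 \operatorname{SiLU}(b)\,c-\operatorname{SiLU}(-b)\,c=bc,
\]
each block can write the product of two affine functions of earlier coordinates into an unused coordinate. The network can therefore output \(P(1/n)\) for any polynomial \(P\) computable in \(4s\) operations.

\step{Inverting the variable}
Run the computation of \(Q\) at \(t=1/y\), keeping each intermediate value as a numerator and a denominator. Every denominator is a power of \(y\). Each original operation costs at most four operations on numerators and denominators. The final numerator is \(P(y)=y^lQ(1/y)\) for some \(l\geq0\).

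The corresponding network outputs \(n^{-l}Q(n)\) at length \(n\). It agrees with the zero network at all lengths up to \(k\). It does not agree at all lengths, because \(Q\neq0\). So a set satisfying Theorem~\ref{thm:fixed}(a) must contain an input longer than \(k\).
\end{proof}

\end{document}
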